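# On the No-Attack Error of Byzantine-Robust Aggregation Trees: An Exact Formula and a Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregator that tolerates $f$ Byzantine workers out of $n$ makes errors even when all workers are honest. Yang, Shi and Li (2025) showed that the best worst-case ratio of this squared error to the input variance is $\epsilon=f/(n-f)$. Their optimal aggregator sees all $n$ vectors at once, whereas large systems often aggregate along a tree. We study fixed trees in which every node passes one vector to its parent. The node rules are deterministic and satisfy three conditions that hold for means, trimmed means, medians and Krum. In this model we determine the optimal $\epsilon$ exactly, for every tree and in every dimension. We then optimize over the tree. If every node has at most $m\ge3$ children, then $1+\epsilon\ge(f+1)^{\log_2(m/(m-1))}$, however large $n$ is. This bound is attained when $f+1=2^p$ and $m^p$ divides $n$. If $n=m^h$ with $h$ fixed and $1\le f<\lceil m/2\rceil^h$, the optimum over all such trees is $\Theta((f/n)^{1/h})$. In particular, a fan-in of $\sqrt n$ raises the optimal error from order $f/n$ to order $\sqrt{f/n}$. The same coefficients give the tight error floor of gradient descent without attack.

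## 1. Introduction

Byzantine-robust distributed learning replaces the average of the workers' gradients with a robust aggregator (Blanchard et al., 2017; Yin et al., 2018; Karimireddy et al., 2022; Allouah et al., 2023). Yang et al. (2025) asked what this replacement costs when nobody attacks. They introduced $\epsilon$-accuracy and proved that tolerating $f$ Byzantine workers forces $\epsilon\ge f/(n-f)$, a bound that the trimmed mean attains. Chen et al. (2025) gave order-optimal bounds for every number of attackers between $0$ and $f$. Bareilles et al. (2026) studied the optimal robustness coefficients of Krum and multi-Krum. In these works one server holds all the vectors, and the optimal no-attack error vanishes as $f/n\to0$.

Many systems have no such server. Workers report to edge servers, which pass a summary upward (Wang et al., 2020). Hierarchies appear in Byzantine-robust learning together with redundant computation (Rajput et al., 2019) or trusted data (Rassou & Gonzalez, 2026), and also in distributed detection (Kailkhura et al., 2013). The *tolerance* of a hierarchy is well understood, because breakdown points multiply under composition (Rousseeuw & Bassett, 1990; Tang & Phillips, 2016). We know of no lower bound on its *accuracy* beyond the single-server bound. This leads to the following question:

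*How much no-attack accuracy does robustness cost when each node can combine only $m$ vectors?*

We answer it for trees that carry one vector per edge in one upward pass, with rules that are admissible in the sense of Definition 2.4. Our contributions are as follows.

- We give an exact formula for the optimal no-attack error on every tree. For a tree of depth one it reduces to $f/(n-f)$.
- We show that the quantities $1+\epsilon$ multiply across levels. Consider the complete $m$-ary tree of depth $h$, and suppose that $s=(f+1)^{1/h}$ is an integer at most $\lceil m/2\rceil$. The optimum is then exactly $1+\epsilon=(1-\frac{s-1}{m})^{-h}$.
- We prove two lower bounds for trees of any shape and depth with fan-in at most $m$. The first is independent of $n$ and has a sharp exponent. The second shows that for $n=m^h$ and $1\le f<\lceil m/2\rceil^h$, the complete tree minimizes $\ln(1+\epsilon)$ up to a universal constant.
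- We derive the resulting tight error floor for gradient descent.

Several ingredients come from earlier work. The two-valued hard input is that of Yang et al. (2025, Theorem 3.1). The product rule for tolerance is the one cited above. Our labels are analogues of the smallest transversal and the smallest quorum of a composed quorum system (Malkhi et al., 2000). Their feasibility condition is the $Q^2$ condition of Hirt & Maurer (2000). The order-statistic comparison in Appendix A.5 is standard (Xie et al., 2018, Lemma 2).

## 2. Preliminary

For $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and a nonempty set $S\subseteq[n]$, write
$$\bar{\mathbf x}_S=\frac1{|S|}\sum_{i\in S}\mathbf x_i,\qquad \sigma_S^2=\frac1{|S|}\sum_{i\in S}\|\mathbf x_i-\bar{\mathbf x}_S\|^2 .$$
The subscript is omitted when $S=[n]$.

**Definition 2.1** (robustness; Allouah et al., 2023). Let $f<n/2$. An aggregator is *$(f,\kappa)$-robust* if $\|\mathbf{Agg}(\mathbf x_1,\dots,\mathbf x_n)-\bar{\mathbf x}_S\|^2\le\kappa\sigma_S^2$ for all inputs and all $S$ of size $n-f$. It *tolerates $f$* if this holds for some finite $\kappa$.

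**Definition 2.2** (accuracy; Yang et al., 2025). An aggregator is *$\epsilon$-accurate* if $\|\mathbf{Agg}(\mathbf x_1,\dots,\mathbf x_n)-\bar{\mathbf x}\|^2\le\epsilon\sigma^2$ for all inputs.

Let $\mathrm{TM}_a$ denote the coordinate-wise trimmed mean that discards $a$ values at each end. We use two results of Yang et al. (2025, Theorems 3.2 and 3.6).

- **(Y1)** An $(f,\kappa)$-robust aggregator is $\kappa$-accurate.
- **(Y2)** On $m>2a$ inputs, $\mathrm{TM}_a$ is $\frac a{m-a}$-accurate.

**Definition 2.3** (tree aggregator). Let $\mathcal T$ be a rooted tree whose leaves are the $n$ workers. Write $C(v)$ for the children of a node $v$ and $n_v$ for the number of leaves in its subtree. Leaf $i$ outputs $\mathbf x_i$. Each internal node $v$ applies a deterministic rule $R_v:(\mathbb R^d)^{C(v)}\to\mathbb R^d$ to the outputs of its children. The output of the root is the aggregate. The *fan-in* of $\mathcal T$ is $\max_v|C(v)|$.

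Only leaves can be Byzantine. Some restriction on the rules is necessary, since a node could otherwise encode all of its inputs in the digits of one number. We restrict the rules only on the first coordinate axis, which we identify with $\mathbb R$.

**Definition 2.4** (admissibility). A rule $R$ is *admissible* if the following hold for all inputs $y=(y_1,\dots,y_k)$ on the axis.

- **(A1)** $R(y)$ lies on the axis, between $\min_iy_i$ and $\max_iy_i$.
- **(A2)** The map $\lambda\mapsto R(\lambda y)$ is continuous on $[0,1]$.
- **(A3)** $R(b-y_1,\dots,b-y_k)=b-R(y)$ for every $b\in\mathbb R$.

A tree aggregator is admissible if all of its rules are.

Weighted means and trimmed means are admissible. So are the coordinate-wise and geometric medians with ties resolved by midpoints, and Krum and multi-Krum with ties resolved by index. Each remains admissible after nearest neighbour mixing with ties resolved by index. The rules may differ from node to node, and they need not be permutation invariant or individually robust.

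## 3. Analysis of Aggregation Error

This section states the results and explains the main ideas. Complete proofs are in Appendix A.

### 3.1. General Lower Bound

We attach two integers to each node. The first counts the Byzantine workers needed to move its output. The second counts the workers needed to hold its output in place against all the others.

**Definition 3.1** (labeling). Assign a positive integer $c_v$ to each node, with $c_v=1$ at the leaves. A set $J\subseteq C(v)$ is *cheap* if $\sum_{i\in J}c_i<c_v$. The assignment is an *$f$-labeling* if $c_{\rm root}>f$ and, at each internal node $v$, no two cheap sets (equal or not) cover $C(v)$. Define $u_v=1$ at the leaves and
$$u_v=\min_{J\text{ cheap}}\ \sum_{i\in C(v)\setminus J}u_i \tag{1}$$
at the internal nodes. Let $U(\mathcal T,f)$ be the largest value of $u_{\rm root}$ over all $f$-labelings.

**Theorem 3.2** (Lower bound). *Suppose that an admissible tree aggregator on $\mathcal T$ tolerates $f$. Then there exist an $f$-labeling, a number $\delta>0$, and an input in $\{0,\delta\}^n$ with exactly $u_{\rm root}$ zeros whose aggregate is $0$. Consequently, if the aggregator is $\epsilon$-accurate, then*
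$$1+\epsilon\ge\frac{n}{u_{\rm root}}\ge\frac n{U(\mathcal T,f)}.$$

The obstruction is that a parent cannot tell how a message arose. The value $\delta$ may come from a subtree with $c_i$ attackers, or from a subtree whose workers are all honest and all report $\delta$. If the parent ignores the first, it also ignores the second. These losses accumulate over the levels.

### 3.2. General Upper Bound

Definition 2.2 does not compose well, because each node measures its error from a different mean. The following equivalent form does.

**Lemma 3.3.** *For $\epsilon\ge0$ and $\mathbf y\in\mathbb R^d$, we have $\|\mathbf y-\bar{\mathbf x}\|^2\le\epsilon\sigma^2$ if and only if*
$$\|\mathbf y-\mathbf z\|^2\le\frac{1+\epsilon}{n}\sum_{i=1}^n\|\mathbf x_i-\mathbf z\|^2\qquad\text{for all }\mathbf z\in\mathbb R^d. \tag{2}$$

Given an $f$-labeling, let node $v$ compute the following in each coordinate:
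$$y^-=\max_{J\text{ cheap}}\min_{i\notin J}y_i,\qquad y^+=\min_{J\text{ cheap}}\max_{i\notin J}y_i,\qquad \bar y=\frac{\sum_iu_iy_i}{\sum_iu_i}. \tag{3}$$
Here $i$ ranges over $C(v)$. The node outputs the point of $[y^-,y^+]$ nearest to $\bar y$.

**Theorem 3.4** (Upper bound). *For every $f$-labeling, this tree aggregator is admissible, tolerates $f$, and is $(n/u_{\rm root}-1)$-accurate.*

Theorems 3.2 and 3.4 settle the problem on every tree. An admissible aggregator on $\mathcal T$ that tolerates $f$ exists if and only if $\mathcal T$ has an $f$-labeling. In that case the optimal accuracy is, in every dimension,
$$\epsilon(\mathcal T,f)=\frac{n}{U(\mathcal T,f)}-1. \tag{4}$$
For a single server, $U=n-f$, and (4) is the bound of Yang et al. (2025).

### 3.3. Analysis for Layered Trees

A tree is *layered*, with fan-ins $m_1,\dots,m_h$, if its leaves form level $0$ and each node of level $l$ has $m_l$ children, all in level $l-1$.

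**Theorem 3.5** (Composition). *On a layered tree, suppose that every rule at level $l$ is $\epsilon_l$-accurate. Then the tree aggregator is $\epsilon$-accurate with $1+\epsilon=\prod_l(1+\epsilon_l)$. Admissibility is not required.*

**Theorem 3.6.** *Consider a layered tree with fan-ins $m_1,\dots,m_h$.*

*(i) Every admissible, $\epsilon$-accurate aggregator on it that tolerates $f$ satisfies*
$$1+\epsilon\ge\min\Big\{\prod_{l=1}^h\frac{m_l}{m_l-a_l}\ :\ a_l\in\{0,\dots,m_l-1\},\ \prod_{l=1}^h(a_l+1)>f\Big\}.$$

*(ii) Suppose that $2a_l<m_l$ for all $l$ and that $\prod_l(a_l+1)>f$. Using $\mathrm{TM}_{a_l}$ at level $l$ gives an $\epsilon$-accurate and $(f,\kappa)$-robust aggregator with*
$$1+\epsilon=\prod_{l=1}^h\frac{m_l}{m_l-a_l},\qquad 1+\kappa=\prod_{l=1}^h\frac{m_l}{m_l-2a_l}.$$

*(iii) Let $m_l=m$ for all $l$, and let $s=(f+1)^{1/h}$. Every aggregator as in (i) satisfies*
$$1+\epsilon\ge\Big(1-\frac{s-1}{m}\Big)^{-h}. \tag{5}$$
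*If $s$ is an integer at most $\lceil m/2\rceil$, using $\mathrm{TM}_{s-1}$ at every node attains (5).*

Thus trimmed means are exactly optimal whenever some minimizer in (i) satisfies $2a_l<m_l$ for all $l$.

### 3.4. Analysis for Trees of Arbitrary Shape

A designer who is limited only by the fan-in may choose a deep or unbalanced tree. The next two theorems cover all such choices.

**Theorem 3.7** (Fan-in law). *Let $m\ge3$. On any tree with fan-in at most $m$, every admissible, $\epsilon$-accurate aggregator that tolerates $f$ satisfies*
$$1+\epsilon\ge(f+1)^{\log_2\frac m{m-1}}. \tag{6}$$
*If $f+1=2^p$ and $m^p$ divides $n$, some such tree aggregator attains (6).*

The bound (6) does not involve $n$. Tolerating even one attacker costs $\epsilon\ge1/(m-1)$, however many honest workers are added. For fixed $m$, the error grows polynomially in $f$. By contrast, the optimal single-server error is always below $1$.

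**Theorem 3.8** (Root law). *Let $m\ge3$, $n=m^h$ and $1\le f<\lceil m/2\rceil^h$, where $h$ is a positive integer. Put*
$$s=(f+1)^{1/h},\qquad \Lambda=\frac{h(s-1)}m .$$
*Consider all admissible aggregators that tolerate $f$, on all trees with $n$ leaves and fan-in at most $m$. Let $\epsilon^*$ and $\kappa^*$ be the infima of their accuracy and robustness coefficients. Then*
$$\Lambda/11\le\ln(1+\epsilon^*)\le6\Lambda .$$
*If also $s\le\lfloor m/3\rfloor+1$, then $\Lambda/11\le\ln(1+\kappa^*)\le18\Lambda$. One trimmed-mean aggregator on the complete tree gives both upper bounds.*

For fixed $h$, the quantity $\Lambda$ is bounded and has order $f^{1/h}/m$. Hence
$$\epsilon^*=\Theta\big((f/n)^{1/h}\big),$$
with constants that depend only on $h$.

#### 3.4.1. Proof Sketch of the Lower Bounds

The minimum in (1) is a knapsack problem in which the children have sizes $c_i$ and values $u_i$. We look for exponents such that the inequality $u_v\le n_v^\gamma c_v^{-\alpha}$ passes from the children to their parent. The following lemma provides them.

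**Lemma 3.9.** *Let $m\ge3$, and let $(\alpha,\gamma)$ satisfy one of the following:*

*(a) $\alpha=\log_2\frac m{m-1}$ and $\gamma=1$;*

*(b) $\frac1{4m}\le\alpha\le\frac14$ and $\gamma=1+\alpha\log_m(4\alpha m)$.*

*Let $k\le m$, and let $c,c_1,\dots,c_k,n_1,\dots,n_k$ be positive reals. Then some $J\subseteq[k]$ satisfies*
$$\sum_{i\in J}c_i<c\qquad\text{and}\qquad\sum_{i\notin J}n_i^\gamma c_i^{-\alpha}\le\Big(\sum_{i=1}^kn_i\Big)^\gamma c^{-\alpha}.$$

At the root, Theorem 3.2 then gives $1+\epsilon\ge(f+1)^\alpha n^{1-\gamma}$. Choice (a) yields the fan-in law. Optimizing $\alpha$ in choice (b) yields the root law for large $s$, and the fan-in law covers small $s$.

### 3.5. More Discussion

#### 3.5.1. About the Worst Case

As with a single server, the worst input takes two values. The difference lies in the size of the ignored group. A single server must ignore $f$ honest workers, whereas a tree must ignore at least $n-U(\mathcal T,f)$ of them. When $\epsilon(\mathcal T,f)>1$, the ignored workers are a majority. The group consists of some whole subtrees together with a few workers from each remaining subtree. It therefore models heterogeneity that is partly aligned with the topology.

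#### 3.5.2. About the Model

The lower bounds concern one vector per edge, one upward pass, and a placement of workers fixed before the inputs are chosen. They do not apply to guarantees in expectation over a random placement, such as those for bucketing (Karimireddy et al., 2022).

Wider messages remove the penalty. Suppose that each node forwards, in each coordinate, the sum of its subtree together with its $f$ largest and $f$ smallest values. The root can then compute $\mathrm{TM}_f$ exactly, at a cost of $2f+1$ vectors per edge.

## 4. Convergence

Let $F=\frac1n\sum_iF_i$ have infimum $F^*>-\infty$. Without attack, Byzantine-robust gradient descent (ByzGD) performs the update
$$\mathbf w_{t+1}=\mathbf w_t-\eta\,\mathbf{Agg}(\nabla F_1(\mathbf w_t),\dots,\nabla F_n(\mathbf w_t)).$$
The losses have *heterogeneity $G$* if $\frac1n\sum_i\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le G^2$ for all $\mathbf w$.

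**Theorem 4.1** (Lower bound). *Let $f\ge1$ and $\mu>0$, and let $\mathbf{Agg}$ be an admissible aggregator on $\mathcal T$ that tolerates $f$. There exist quadratic losses with Hessian $\mu I$ and heterogeneity $G>0$ with the following property. For every $\mathbf w_0$ on the first axis and every $\eta\in(0,2/\mu)$, ByzGD converges to a point $\mathbf w_\infty$ satisfying*
$$\|\nabla F(\mathbf w_\infty)\|^2\ge\epsilon(\mathcal T,f)\,G^2,\qquad F(\mathbf w_\infty)-F^*\ge\epsilon(\mathcal T,f)\,\frac{G^2}{2\mu}.$$

The matching upper bound follows from Yang et al. (2025, Theorem 4.6 and Appendix A.7). Suppose that $F$ is $L$-smooth, the losses have heterogeneity $G$, the aggregator is $\epsilon$-accurate, and $\eta=1/L$. They prove that
$$\frac1T\sum_{t<T}\|\nabla F(\mathbf w_t)\|^2\le\frac{2L[F(\mathbf w_0)-F^*]}T+\epsilon G^2 .$$
If in addition $\|\nabla F\|^2\ge2\mu(F-F^*)$, they prove that
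$$F(\mathbf w_T)-F^*\le\Big(1-\frac\mu L\Big)^T[F(\mathbf w_0)-F^*]+\frac{\epsilon G^2}{2\mu}.$$
By Theorem 3.4 we can take $\epsilon=\epsilon(\mathcal T,f)$. Both floors in Theorem 4.1 are therefore tight.

## 5. Numerical Illustration

Table 1 evaluates the exact formulas. No training experiments were run. In the last three rows $s=2$, so Theorem 3.7 shows that no other tree with the same fan-in does better.

*Table 1. Optimal no-attack error of admissible aggregators on the complete $m$-ary tree of depth $h$.*

| $m$ | $h$ | $n$ | $f$ | $\epsilon$, single server | $\epsilon$, tree | Honest workers ignored |
|---|---|---|---|---|---|---|
| 100 | 2 | $10^4$ | 48 | 0.0048 | 0.132 | 1,164 |
| 100 | 3 | $10^6$ | 999 | 0.0010 | 0.327 | 246,429 |
| 4 | 2 | 16 | 3 | 0.231 | 0.778 | 7 |
| 10 | 5 | $10^5$ | 31 | 0.00031 | 0.694 | 40,951 |
| 3 | 10 | 59,049 | 1,023 | 0.0176 | 56.7 | 58,025 |

The allocation of the trimming matters. In the first row, the optimum trims 6 values from each end at both levels. Trimming only at the root, or only at the edge servers, requires 48 values from each end and gives $\epsilon=48/52\approx0.92$.

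## 6. Conclusion

We determined the optimal no-attack error of admissible robust aggregation on every tree. With fan-in $n^{1/h}$ for fixed $h$, and in the range of Theorem 3.8, the error has order $(f/n)^{1/h}$ instead of $f/n$. With bounded fan-in, it does not vanish as workers are added. Two questions remain open. One is whether the complete tree is exactly optimal among all shapes when $s>2$. The other is how the error decreases as each edge carries between $1$ and $2f+1$ vectors.

## A. Proof Details

### A.1. Proof of Theorem 3.2

All inputs in this proof are nonnegative points of the axis. By (A1), so are all messages, and a subtree with constant inputs outputs that constant. Let $A_v(x)$ denote the output of node $v$ when its leaves hold $x$.

Define $c_v$ as the least number of nonzero entries in an input $x$ with $A_v(x)>0$. Then $1\le c_v\le n_v$, and $c_v=1$ at the leaves. If an input has at most $f$ nonzero entries, Definition 2.1 applied to $n-f$ of its zeros forces the aggregate to be $0$. Hence $c_{\rm root}>f$.

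*Step 1: outputs can be lowered.* We claim that if $0\le t\le A_v(x)$, then $A_v(x')=t$ for some $x'$ whose support is contained in that of $x$.

This is clear at a leaf. At an internal node, let $y=(y_i)$ be the outputs of the children under $x$. Since $R_v(0)=0$, condition (A2) and the intermediate value theorem give $\lambda\in[0,1]$ with $R_v(\lambda y)=t$. Now apply the claim inductively to each child $i$, with target $\lambda y_i$.

*Step 2: cheap sets are ignored.* For each node $v$, fix an input with $c_v$ nonzero entries and positive output. Let $\delta>0$ be the smallest of these finitely many outputs. By Step 1, every node $v$ can output exactly $\delta$ using at most $c_v$ nonzero leaves.

Let $J\subseteq C(v)$ be cheap. Make each child in $J$ output $\delta$ in this way, and set all other leaves to $0$. Fewer than $c_v$ leaves are nonzero, so $v$ outputs $0$. That is,
$$R_v(\delta\mathbf 1_J)=0\qquad\text{for every cheap }J. \tag{7}$$

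*Step 3: $(c_v)$ is an $f$-labeling.* Suppose that two cheap sets $J$ and $J'$ cover $C(v)$. Then $C(v)\setminus J\subseteq J'$ is cheap, so (7) gives $R_v(\delta\mathbf 1_{C(v)\setminus J})=0$. But (A3) and (7) give
$$R_v(\delta\mathbf 1_{C(v)\setminus J})=\delta-R_v(\delta\mathbf 1_J)=\delta,$$
a contradiction.

*Step 4: the hard input.* We construct, by induction, an input in $\{0,\delta\}^{n_v}$ with exactly $u_v$ zeros on which $v$ outputs $0$. At a leaf, take the input $0$. At an internal node, take a set $J$ attaining (1). Set every leaf in the subtrees of $J$ to $\delta$, and use the inductive inputs for the other children. The children output $\delta\mathbf 1_J$, so $v$ outputs $0$ by (7).

Write $u=u_{\rm root}$. The resulting input at the root has
$$\bar x=\delta\Big(1-\frac un\Big),\qquad\sigma^2=\delta^2\,\frac un\Big(1-\frac un\Big). \tag{8}$$
If $u<n$, accuracy requires $\epsilon\ge\bar x^2/\sigma^2=n/u-1$. If $u=n$, the bound is trivial. ∎

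### A.2. Proof of Lemma 3.3

The right side of (2) equals $(1+\epsilon)(\sigma^2+\|\bar{\mathbf x}-\mathbf z\|^2)$. Let $r=\|\mathbf y-\bar{\mathbf x}\|$. If $r^2\le\epsilon\sigma^2$, then $\|\mathbf y-\mathbf z\|\le\sqrt\epsilon\,\sigma+\|\bar{\mathbf x}-\mathbf z\|$, and the Cauchy–Schwarz inequality gives (2).

Conversely, assume (2) with $\epsilon>0$, and take $\mathbf z=\bar{\mathbf x}-(\mathbf y-\bar{\mathbf x})/\epsilon$. Then
$$r^2(1+1/\epsilon)^2\le(1+\epsilon)(\sigma^2+r^2/\epsilon^2),$$
which simplifies to $r^2\le\epsilon\sigma^2$. If (2) holds with $\epsilon=0$, it holds for every $\epsilon>0$, and so $r=0$. ∎

### A.3. Proof of Theorem 3.4

*Admissibility.* For any cheap sets $J$ and $J'$, some child $j$ lies outside both. Hence $\min_{i\notin J}y_i\le y_j\le\max_{i\notin J'}y_i$, which shows that $y^-\le y^+$. The rule is continuous, and its output lies in the range of its inputs. A reflection of the inputs reflects both $\bar y$ and the interval $[y^-,y^+]$. Thus (A1)–(A3) hold.

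*Robustness.* Fix $S$ of size $n-f$, and fix one coordinate. We claim that if the subtree of $v$ has fewer than $c_v$ leaves outside $S$, then the output of $v$ lies in the range of the values indexed by $S$.

This is clear at a leaf. At an internal node, the children $i$ whose subtrees have at least $c_i$ leaves outside $S$ form a cheap set $J$. The output lies in
$$[y^-,y^+]\subseteq\Big[\min_{i\notin J}y_i,\ \max_{i\notin J}y_i\Big],$$
so the claim follows by induction.

The claim applies to the root because $f<c_{\rm root}$. In each coordinate, the squared error is therefore at most $\sum_{i\in S}(x_i-\bar x_S)^2$. Summing over the coordinates shows that the aggregator is $(f,n-f)$-robust.

*Accuracy.* Let $y$ be the output of $v$ in one coordinate. We show that for every $z\in\mathbb R$,
$$u_v(y-z)^2\le\sum_{i\in C(v)}u_i(y_i-z)^2. \tag{9}$$
The empty set is cheap, so $u_v\le\sum_iu_i$. If $|y-z|\le|\bar y-z|$, then (9) follows from Jensen's inequality.

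Otherwise $y\ne\bar y$, and by symmetry we may assume that $\bar y<y^-=y$. Then $|y-z|>|\bar y-z|$ implies $z<y$. Choose a cheap set $J$ attaining $y^-$ in (3). Every $i\notin J$ has $y_i\ge y>z$. The right side of (9) is thus at least
$$\sum_{i\notin J}u_i(y-z)^2\ge u_v(y-z)^2 .$$

Applying (9) down the tree and summing over the coordinates gives
$$u_{\rm root}\|\mathbf{Agg}(\mathbf x_1,\dots,\mathbf x_n)-\mathbf z\|^2\le\sum_{i=1}^n\|\mathbf x_i-\mathbf z\|^2 .$$
Since $1\le u_{\rm root}\le n$, Lemma 3.3 completes the proof. ∎

### A.4. Proof of Theorem 3.5

Let $\mathbf y_v$ denote the output of node $v$. By Lemma 3.3, each node of level $l$ satisfies
$$\|\mathbf y_v-\mathbf z\|^2\le\frac{1+\epsilon_l}{m_l}\sum_{i\in C(v)}\|\mathbf y_i-\mathbf z\|^2$$
for every $\mathbf z$. Chaining these inequalities with the same $\mathbf z$ gives (2) at the root, with $1+\epsilon=\prod_l(1+\epsilon_l)$. Now apply Lemma 3.3 again. ∎

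### A.5. Proof of Theorem 3.6

*(i)* Take the labeling from Theorem 3.2. We show by induction that every node $v$ of level $l$ admits integers $0\le a_j<m_j$, for $j\le l$, such that
$$c_v\le\prod_{j\le l}(a_j+1),\qquad u_v\le\prod_{j\le l}(m_j-a_j).$$
This holds at the leaves. At an internal node, order the children by increasing $c_i$, and let $J$ be the longest cheap prefix. Put $a_l=|J|$. Since $C(v)$ is not cheap, $a_l<m_l$.

The first $a_l+1$ children do not form a cheap set, so $c_v\le(a_l+1)c_i$ for every $i\notin J$. Choose $i\notin J$ with the largest $u_i$. By (1), $u_v\le(m_l-a_l)u_i$. Taking $a_1,\dots,a_{l-1}$ from this child completes the induction. At the root, use $c_{\rm root}>f$ and $1+\epsilon\ge n/u_{\rm root}$.

*(ii)* The accuracy follows from (Y2) and Theorem 3.5.

For robustness, consider scalars $y_1,\dots,y_m$ and a set $H$ of at least $m-a$ indices, where $2a<m$. We claim that for every $z$,
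$$(m-2a)\big(\mathrm{TM}_a(y)-z\big)^2\le\sum_{i\in H}(y_i-z)^2. \tag{10}$$
By symmetry, assume that $\mathrm{TM}_a(y)\ge z$. Let $g_j$ be the $j$-th largest value indexed by $H$. At least $j$ of the $a+j$ largest values are indexed by $H$, so the $(a+j)$-th largest value is at most $g_j$. Hence
$$0\le\mathrm{TM}_a(y)-z\le\frac1{m-2a}\sum_{j=1}^{m-2a}(g_j-z),$$
and the Cauchy–Schwarz inequality gives (10).

Fix $S$ of size $n-f$. Call a node of level $l$ *safe* if its subtree has fewer than $\prod_{j\le l}(a_j+1)$ leaves outside $S$. The root is safe, and the safe leaves are exactly those in $S$. A safe node of level $l$ has at most $a_l$ unsafe children.

Apply (10) in each coordinate at every safe node, with $H$ the set of its safe children. Chaining the inequalities gives
$$\|\mathbf{Agg}(\mathbf x_1,\dots,\mathbf x_n)-\mathbf z\|^2\le\frac{\sum_{i\in S}\|\mathbf x_i-\mathbf z\|^2}{\prod_l(m_l-2a_l)}\le\Big(\prod_l\frac{m_l}{m_l-2a_l}\Big)\frac1{|S|}\sum_{i\in S}\|\mathbf x_i-\mathbf z\|^2 .$$
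Lemma 3.3, applied to the vectors indexed by $S$, gives the stated $\kappa$.

*(iii)* Suppose that $\prod_l(a_l+1)\ge f+1$. By the AM–GM inequality, the average of the $a_l$ is at least $s-1$. A second application gives $\prod_l(m-a_l)\le(m-s+1)^h$. So (i) implies (5). Part (ii) with $a_l=s-1$ attains it. ∎

### A.6. Proof of Lemma 3.9

We first prove that for $0<\alpha\le1$ and $0<x<1$,
$$(x^{-\alpha}-1)\big((1-x)^{-\alpha}-1\big)\le(2^\alpha-1)^2. \tag{11}$$
Let $\psi(\tau)=\ln\big((1+e^\tau)^\alpha-1\big)$ and $q=1/(1+e^\tau)$. Then
$$\psi'(\tau)=\frac{\alpha(1-q)}{1-q^\alpha}.$$
Since $q\mapsto q^\alpha$ is concave, the slope $(1-q^\alpha)/(1-q)$ is nonincreasing in $q$. As $q$ decreases with $\tau$, the derivative $\psi'$ is nonincreasing, and so $\psi$ is concave. Therefore $\psi(\tau)+\psi(-\tau)\le2\psi(0)$. Setting $e^\tau=x/(1-x)$ gives (11).

We now prove the lemma by induction on $k$. The case $k=0$ is trivial. By scaling, assume that $c=1$ and $\sum_in_i=1$. Put $w_i=n_i^\gamma c_i^{-\alpha}$. We need a set $J$ with $\sum_{i\in J}c_i<1$ and $\sum_{i\notin J}w_i\le1$. Note that $\gamma\ge1$ in both (a) and (b).

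*Case 1: some $c_j\ge1$.* Leave $j$ outside $J$, and apply the induction hypothesis to the other items with capacity $1$. Then
$$\sum_{i\notin J}w_i\le n_j^\gamma+(1-n_j)^\gamma\le1 .$$

*Case 2: some $j$ has $c_j<1$ and $(1-n_j)^\gamma\le(1-c_j)^\alpha$.* Put $j$ in $J$, and apply the induction hypothesis to the other items with capacity $1-c_j$. Then
$$\sum_{i\notin J}w_i\le(1-n_j)^\gamma(1-c_j)^{-\alpha}\le1 .$$

*Case 3: neither case applies.* Every $j$ then satisfies
$$c_j<1\qquad\text{and}\qquad1-n_j>(1-c_j)^\alpha. \tag{12}$$
In particular, every singleton fits within the capacity.

*Choice (a).* Here $2^\alpha-1=1/(m-1)$. By (12), $(1-c_j)^{-\alpha}-1>n_j/(1-n_j)$. Inequality (11) therefore gives
$$w_j-n_j=n_j(c_j^{-\alpha}-1)\le\frac{1-n_j}{(m-1)^2}.$$
Summing over $j$ yields
$$\sum_jw_j\le1+\frac{k-1}{(m-1)^2}\le\frac m{m-1}.$$
Let $J$ consist of one item with the largest $w_j$. The remaining sum is at most $(1-\frac1k)\frac m{m-1}\le1$.

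*Choice (b).* Put $\beta=1+\alpha-\gamma=\alpha\log_m\frac1{4\alpha}$. Then $0\le\beta\le\alpha$ and $(4\alpha)^\alpha=m^{-\beta}$. If $c_j\le\frac12$, then (12) gives
$$n_j<1-(1-c_j)^\alpha\le-\alpha\ln(1-c_j)\le2\alpha c_j. \tag{13}$$
Call $j$ *small* if $n_j\le2\alpha$, and *large* otherwise.

A small item satisfies $c_j\ge n_j/(4\alpha)$. This follows from (13) when $c_j\le\frac12$, and it is immediate when $c_j>\frac12$. By the weighted AM–GM inequality,
$$w_j\le n_j^{\gamma-\alpha}(4\alpha)^\alpha=n_j^{1-\beta}m^{-\beta}\le(1-\beta)n_j+\frac\beta m. \tag{14}$$
A large item has $c_j>\frac12$ by (13), so $w_j\le2^\alpha n_j\le(1+\alpha)n_j$.

If all items are small, (14) gives $\sum_jw_j\le1$, and we take $J=\emptyset$. Otherwise take $J=\{j\}$ for a large item $j$. Every item satisfies $w_i\le(1+\alpha)n_i+\alpha/m$, so
$$\sum_{i\ne j}w_i\le(1+\alpha)(1-2\alpha)+\alpha=1-2\alpha^2\le1 .\qquad∎$$

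### A.7. Proof of Theorem 3.7

Take the labeling from Theorem 3.2, and let $(\alpha,\gamma)$ be as in Lemma 3.9. The inequality $u_v\le n_v^\gamma c_v^{-\alpha}$ holds at the leaves. By (1) and Lemma 3.9, it passes from the children to their parent. At the root it gives
$$1+\epsilon\ge\frac n{u_{\rm root}}\ge(f+1)^\alpha n^{1-\gamma}. \tag{15}$$
Choice (a) proves (6).

For tightness, let $f+1=2^p$, and split the workers into blocks of size $m^p$. Aggregate each block on a complete $m$-ary tree with $\mathrm{TM}_1$ at every node, and then average the block outputs. By Theorem 3.6(ii), with $a_l=0$ at the top level, this aggregator tolerates $f$ and has
$$1+\epsilon=\Big(\frac m{m-1}\Big)^p=(f+1)^{\log_2\frac m{m-1}}.$$
The final average can be computed by a binary tree of weighted means. The fan-in is therefore at most $m$, and all rules are admissible. ∎

### A.8. Proof of Theorem 3.8

*Lower bounds.* Suppose first that $s\ge e$. Since $s\le m$, the value $\alpha=s/(4em)$ is allowed in Lemma 3.9(b). With $n=m^h$ we have $n^{\gamma-1}=(4\alpha m)^{\alpha h}$. Hence (15) gives
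$$\ln(1+\epsilon)\ge\alpha h\ln\frac{s}{4\alpha m}=\frac{hs}{4em}\ge\frac\Lambda{11}.$$

Now suppose that $s<e$. We have $\log_2\frac m{m-1}\ge\frac1m$ and $\ln s\ge\frac{s-1}s\ge\frac{s-1}e$. So (6) gives $\ln(1+\epsilon)\ge\frac hm\ln s\ge\Lambda/e$.

By (Y1), the same lower bound holds for $\kappa$.

*Upper bounds.* We apply Theorem 3.6(ii) on the complete tree.

If $s\ge2$, take $a_l=\lceil s\rceil-1$ at every level. Then $a_l\le2(s-1)$.

If $s<2$, put $p=\lceil\log_2(f+1)\rceil$, so that $p\le h$. Take $a_l=1$ on $p$ levels and $a_l=0$ on the others. Since $f\ge1$,
$$p\le2\log_2(f+1)=2h\log_2s\le3h(s-1).$$

In both cases $2a_l<m$, $\prod_l(a_l+1)>f$ and $\sum_la_l\le3h(s-1)$. Therefore
$$\ln(1+\epsilon)\le\sum_l\frac{a_l}{m-a_l}\le\frac2m\sum_la_l\le6\Lambda .$$
If $s\le\lfloor m/3\rfloor+1$, then every $a_l\le m/3$, and so
$$\ln(1+\kappa)\le\sum_l\frac{2a_l}{m-2a_l}\le\frac6m\sum_la_l\le18\Lambda .\qquad∎$$

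### A.9. Proof of Theorem 4.1

Take the input $x\in\{0,\delta\}^n$ from Theorem 3.2, which has $u\le U(\mathcal T,f)$ zeros. Since $f\ge1$, inequality (15) with choice (a) and a sufficiently large $m$ gives $u<n$. Define
$$F_i(\mathbf w)=\frac\mu2\|\mathbf w\|^2+x_i[\mathbf w]_1 .$$
These losses have heterogeneity $G$ with $G^2=\sigma^2>0$, where $\sigma^2$ is given by (8).

Applying (A3) twice shows that every rule commutes with translations along the axis. The tree aggregator therefore does too. For $\mathbf w$ on the axis, the aggregated gradient is
$$\mu\mathbf w+\mathbf{Agg}(x)=\mu\mathbf w .$$
Thus $\mathbf w_{t+1}=(1-\eta\mu)\mathbf w_t$, and the iterates converge to $\mathbf w_\infty=\mathbf 0$. By (8),
$$\|\nabla F(\mathbf 0)\|^2=\bar x^2=\Big(\frac nu-1\Big)G^2\ge\epsilon(\mathcal T,f)\,G^2 .$$
Finally, $F(\mathbf 0)-F^*=\bar x^2/(2\mu)$, which gives the second inequality. ∎
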